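# Nearly Tight Conditional Lower Bounds for Inferring Context-Sensitive L-systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic L-system over $m\ge2$ letters with context sizes $k$ and $l$ can be inferred from observed words of total length $S$ in time $S^{O(R)}$, where $R=m^{k+l+1}$. We study how far this exponent can be lowered. Under the Satisfiability Hypothesis, no algorithm runs in time $2^{R^{O(1)}}S^{O(R^{1-\xi})}$ for a constant $\xi>0$, even for three binary words and one-sided context. The bound persists if the inferred system may use contexts of length $S^{0.99}$, or if it may make $S^{0.99}$ edit errors. In contrast, an algorithm is given that finds, in time $(R/\varepsilon)^{O(R)}S^{O(1)}$, a system whose one-step edit error is at most twice the optimum plus $\varepsilon S$. Under the same hypothesis, its trade-off between error and the exponent of $S$ is nearly optimal.

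## 1 Introduction

An L-system describes a growing structure by a word whose letters are all rewritten at once. Such systems are a standard tool for modelling plants [1]. The *inductive inference* problem asks for a system that generates a given sequence of words.

McQuillan, Bernard, and Prusinkiewicz [2] solve this problem for deterministic $(k,l)$-systems by trying every combination of successor lengths. There are at most $4R$ predecessors, where $R=m^{k+l+1}$, so their algorithm takes time $S^{O(R)}$. This is doubly exponential in the context size. They also propose a speedup based on counting letters, and ask about the hardness of inference.

The context-free problem has since been proved NP-complete [3], and has been reduced to independent set and satisfiability [4]. The closest earlier lower bounds concern finding a morphism that maps one word to another. That problem is NP-complete [5,6], and W[1]-hard in the length of the source word [7]. Its edit-distance version is hard even with one variable [8]. None of these results determines how the exponent must depend on the context, or whether longer contexts or small errors make inference easier.

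Bounds on exponents have usually been derived from the Exponential Time Hypothesis, as in Marx's theorem on constraint satisfaction [9]. A refutation of that hypothesis was announced in 2026 [10], and we do not use it. We use the weaker Satisfiability Hypothesis (SH) [11].

In this paper, we show that under SH the exponent $O(R)$ cannot be replaced by $O(R^{1-\xi})$, even at the cost of a factor $2^{R^{O(1)}}$. This holds whether $R$ grows through the alphabet or through the context. We also determine what is gained by tolerating errors. Fix a rational $0\le\theta<1$, let $D=\lceil R^\theta\rceil$, and allow $S^{1-1/D}$ edit errors on data generated by a $(k,l)$-system. Up to a factor $2^{R^{O(1)}}$ in the time, exponent $O(R^{1-\theta})$ is then attainable, and under SH exponent $O(R^{1-\theta-\xi})$ is not. The same reduction shows that it is NP-hard to distinguish binary sequences that need context $O(\log S)$ from those that need more than $S^{0.99}$.

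Several ingredients are borrowed. Splitting a formula into a few large groups is the usual route to bounds such as [9], and encoding truth assignments by residues goes back to [12]. The algorithm samples substrings, as do algorithms for consensus patterns [13], and is derandomized by two-point sampling [14].

## 2 Preliminaries

We follow the notation of [2]. Let $V$ be an alphabet of $m\ge2$ letters, including $0$ and $1$. Subwords are contiguous. The words $xy$ and $yx$ are *conjugate*. A nonempty word is *primitive* if it is not a power of a shorter word, and its conjugates are then primitive too. The theorem of Fine and Wilf [15] implies that a word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$. We write $\mathrm{ed}(x,y)$ for the least number of insertions, deletions, and substitutions of letters that turn $x$ into $y$.

The *$(k,l)$-window* of a position in a word is $u<a>v$. Here $a$ is the letter at that position, $u$ consists of the $k$ preceding letters, and $v$ of the $l$ following letters. The contexts are truncated at the ends of the word. A deterministic *$(k,l)$-system* $G$ has an axiom and assigns a successor in $V^*$ to every window. This is the maximal-context form of [2], and $k=l=0$ gives the D0L-systems. The word $G(w)$ is the concatenation of the successors of the windows of $w$. The system is *propagating* if no successor is empty. Every $(k,l)$-system can be viewed as a $(K,K)$-system when $K\ge k,l$.

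Let $\varrho=(w_1,\dots,w_n)$ be a sequence of nonempty words of total length $S$. Throughout, $R=m^{k+l+1}$, and $r$ is the number of distinct windows in $w_1,\dots,w_{n-1}$. Thus $r\le S$ and $r\le 2m^k\cdot m\cdot 2m^l=4R$. The *error* of $G$ is
$$\mathrm{err}(G,\varrho)=\sum_{i=1}^{n-1}\mathrm{ed}(G(w_i),w_{i+1}).$$
The axiom is always $w_1$, so $G$ is *compatible* with $\varrho$ exactly when its error is zero.

SH [11] states that, for every constant $\xi>0$, no deterministic algorithm decides satisfiability of CNF formulas of bit length $L$ in time $O(2^{L^{1-\xi}})$. Such a formula can be converted to an equisatisfiable 3-CNF formula with $O(L)$ clauses. Hence SH excludes time $2^{O(N^{1-\xi})}$ for 3-CNF formulas with $N$ clauses. We also use that the $t$-clique problem is NP-hard, and W[1]-hard with parameter $t$ [16].

A family of triples $(m,k,l)$ is *dense* if, given $T\ge1$, a member with $T\le R=O(T)$ can be found in time polynomial in $T$. Examples are obtained by fixing any two of $m,k,l$, or by fixing $m$ and taking $k=l$.

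## 3 Lower Bounds for Inferring L-Systems

We prove lower bounds for the following relaxation of inference. Fix a constant $0<\kappa<1$.

> **Gap inference problem**: Given $m,k,l$, an integer $D\ge1$, and $\varrho=(w_1,w_2,w_3)$, distinguish two cases.
>
> *Positive:* some propagating $(k,l)$-system is compatible with $\varrho$.
>
> *Negative:* every $(K_0,K_0)$-system has error greater than $S^{1-1/D}$, where $K_0=\max(k,l,\lfloor S^{\kappa/D}\rfloor)$.

Any exact inference algorithm solves this problem. So does an algorithm that, on positive instances, only finds a $(K_0,K_0)$-system with error at most $S^{1-1/D}$, since its output can be checked.

The reduction passes from formulas to linear constraints, then to one context-free rewriting step, and finally to a context-sensitive sequence.

### 3.1 Linear Systems with Lists

A *list system* with bound $B$ has unknowns $y_1,\dots,y_s$, where $s\ge1$, and $J\ge s$ constraints
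$$L_j(y)=\sum_{i=1}^s c_{ji}y_i\in A_j .$$
Each form $L_j$ is nonzero, $c_{ji}\in\{0,\dots,B\}$, and $A_j\subseteq\{1,\dots,B\}$. We require $L_i(y)=y_i$ for $i\le s$. In particular, every rational solution consists of positive integers.

**Proposition 1.** *Given a 3-CNF formula $\varphi$ with $N$ clauses and an integer $t\ge2$, one can construct a list system with $s=t$, $J=2t$, and $\log B=O(N/t+t\log t)$ that is solvable if and only if $\varphi$ is satisfiable. The time is polynomial in $N$ and $B$.*

*Proof.* Split the clauses into groups $C_1,\dots,C_t$ of at most $\lceil N/t\rceil$ clauses each. The weight of a variable is the number of groups in which it occurs. Each weight is at most $t$, and their sum is at most $3N$. Place the variables one at a time into the currently lightest of $t$ sets $X_1,\dots,X_t$. Each set ends with weight at most $3N/t+t$.

Let $X_{ij}$ consist of the variables of $X_i$ that occur in $C_j$, and let $n_{ij}=|X_{ij}|$. Then
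$$\sum_j n_{ij}\le 3N/t+t,\qquad \sum_i n_{ij}\le 3N/t+3 .$$
For an assignment $\tau$ defined on $X_{ij}$, let $[\tau]_{ij}\in\{0,\dots,2^{n_{ij}}-1\}$ be its restriction to $X_{ij}$, read as a binary number.

Assign the first $t^2$ primes, each of size $t^{O(1)}$, to the pairs $(i,j)$. Let $q_{ij}>1$ be the least power of the assigned prime that is at least $2^{n_{ij}}$. Put
$$P_i=\prod_j q_{ij},\qquad Q_j=\prod_i q_{ij},\qquad B=t\cdot\max_iP_i\cdot\max_jQ_j .$$
Then $\log B=O(N/t+t\log t)$.

The list $A_i$, for $i\le t$, contains those $y\in\{1,\dots,P_i\}$ for which some assignment $\tau$ of $X_i$ has $y\equiv[\tau]_{ij}\pmod{q_{ij}}$ for all $j$. By the Chinese remainder theorem, every assignment of $X_i$ has such a $y$.

For $j\le t$, choose $c_{t+j,i}\in\{1,\dots,Q_j\}$ congruent to $1$ modulo $q_{ij}$ and to $0$ modulo $q_{i'j}$ for all $i'\ne i$. Thus
$$L_{t+j}(y)\equiv y_i\pmod{q_{ij}}\qquad\text{for all }i. \tag{1}$$
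The list $A_{t+j}$ contains those $z\in\{1,\dots,B\}$ for which some satisfying assignment $\tau'$ of the variables of $C_j$ has $z\equiv[\tau']_{ij}\pmod{q_{ij}}$ for all $i$. All lists can be computed by enumeration within the stated time.

If $\tau$ satisfies $\varphi$, encode its restriction to each $X_i$ as $y_i$. Then $1\le L_{t+j}(y)\le B$, and (1) gives $L_{t+j}(y)\in A_{t+j}$.

Conversely, a solution $y$ gives an assignment of each $X_i$, and hence an assignment $\tau$ of all variables. Let $\tau'$ witness $L_{t+j}(y)\in A_{t+j}$. By (1), $[\tau]_{ij}$ and $[\tau']_{ij}$ are congruent modulo $q_{ij}$. Both lie in $\{0,\dots,q_{ij}-1\}$, so they are equal. This holds for every $i$, and therefore $\tau$ satisfies $C_j$. □

### 3.2 Context-Free Rewriting

Next, the unknowns become successor lengths. To handle errors and long contexts later, the encoding must remain valid when the target word is rotated or stretched. For odd $\lambda\ge1$, define the morphism
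$$\sigma_\lambda(0)=0^\lambda,\qquad \sigma_\lambda(1)=0^{(\lambda-1)/2}\,1\,0^{(\lambda-1)/2}.$$

**Proposition 2.** *Given a list system, one can construct, in time polynomial in $J$ and $B$, a word $\alpha$ over an alphabet $X$ of $s+2J+1$ letters and a binary word $\beta$ such that:*

1. *if the system is solvable, then $g(\alpha)=\beta$ for some non-erasing morphism $g$;*
2. *$\sigma_\lambda(\beta)$ is primitive for every odd $\lambda$;*
3. *if $h(\alpha)$ is conjugate to $\sigma_\lambda(\beta)$ for some odd $\lambda$ and some morphism $h$, possibly erasing, then the system is solvable.*

*Proof.* The letters of $X$ are $\#$, the letters $\mathsf y_i$ for $i\le s$, and $\mathsf u_j,\mathsf v_j$ for $j\le J$. Put $Y_j=\mathsf y_1^{4c_{j1}}\cdots\mathsf y_s^{4c_{js}}$ and $H=2J+1$. Define
$$\alpha_j=\#\#\,\mathsf u_j\,\#Y_j\#\,\mathsf v_j,\qquad \beta_j=1101\Big(\prod_{a\in A_j}0^{4a}1\Big)0,$$
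$$\alpha=\#^H(\alpha_1\cdots\alpha_J)^2,\qquad \beta=1^H(\beta_1\cdots\beta_J)^2 .$$

Given a solution $y$, let $g(\#)=1$ and $g(\mathsf y_i)=0^{y_i}$. Then $g(\#Y_j\#)=10^{4a}1$ for some $a\in A_j$. We can write $\beta_j=11\,u\,10^{4a}1\,v$ with $u$ and $v$ nonempty. Taking these as the images of $\mathsf u_j$ and $\mathsf v_j$ proves item 1.

Read $b=\sigma_\lambda(\beta)$ cyclically, and call the distance between consecutive 1s a *gap*. A gap is *short* if it equals $\lambda$. There are $H+2J=4J+1$ short gaps. They form one run of $H+1$ consecutive gaps and $2J-1$ isolated ones. Between these runs lie $2J$ *segments*, one for each copy of a word $\beta_j$. The segment for $\beta_j$ has gaps
$$2\lambda,\qquad (4a+1)\lambda\ \ (a\in A_j),\qquad 2\lambda. \tag{2}$$
Thus a value other than $\lambda$ occurs at most twice in a segment, and at most $4J$ times overall. Since the long run is unique, $b$ is primitive, proving item 2.

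Suppose that $h(\alpha)$ is conjugate to $b$. The number of 1s in $b$ is odd, and $\alpha$ is $\#^H$ followed by a square. Hence $h(\#)$ contains a 1. The letter $\#$ occurs more than $4J+1$ times. If $h(\#)$ contained two 1s, some gap value would occur that often, which is impossible. So $h(\#)$ contains exactly one 1.

Each of the $4J+1$ occurrences of $\#\#$ now produces a gap of value $|h(\#)|$. Only $\lambda$ occurs that often. Therefore $|h(\#)|=\lambda$, and these occurrences account for all the short gaps. The prefix $\#^{H+2}$ must produce the long run. The other occurrences of $\#\#$ produce the isolated short gaps in cyclic order. It follows that the gaps inside the image of $\#Y_j\#$ lie in a segment for $\beta_j$.

If $h(\mathsf y_i)$ contained a 1, then $Y_i=\mathsf y_i^4$ would produce three equal gaps in one segment. Thus $h(\mathsf y_i)=0^{z_i}$ for some $z_i\ge0$. The image of $\#Y_j\#$ then has the single gap $\lambda+4L_j(z)$. This is not $2\lambda$, as $\lambda$ is odd. By (2), $L_j(z/\lambda)\in A_j$ for every $j$, so $z/\lambda$ is a solution. □

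### 3.3 Deterministic Context-Sensitive L-Systems

We now represent the letters of $X$ by windows. A constant fraction of all $R$ full windows can be used independently, so only a constant factor is lost in the exponent.

**Proposition 3.** *Given a list system, an integer $D\ge1$, and $m,k,l$ with $R\ge4(s+2J+2)$, one can construct in time $(RB)^{O(D)}$ an instance of the gap inference problem with these $m,k,l,D$. It is positive if the list system is solvable, and negative otherwise. In the positive case, the compatible system can be chosen so that every word after $w_3$ is $0^{|w_3|}$.*

*Proof.* Let $d=k+l+1$. A *codeword* is a word in $V^d$ whose first and last letters are nonzero, other than the one-letter word $1$. There are $(m-1)^2m^{d-2}\ge R/4$ codewords if $d\ge2$. If $d=1$, then $m=R\ge20$, and there are $m-2\ge R/4$.

Take $X,\alpha,\beta$ from Proposition 2, and add a letter $\diamond$. Assign distinct codewords $\hat x$ to the letters $x\in X\cup\{\diamond\}$. Fix an integer $c\ge3$ with $\kappa c\le c-2$, and put
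$$\Lambda=66R|\alpha||\beta|,\qquad K=\Lambda^{c-2},\qquad M=\Lambda^{c(D-1)+1},\qquad \lambda=32K|\alpha|+1 .$$
Note that $K\ge d$ and $M\ge8$. Let $b=\sigma_\lambda(\beta)$, and let $\gamma$ be the morphism $\gamma(x)=0^K\hat x0^K$. The sequence is
$$w_1=0^{2K}\gamma(\diamond)0^{2K},\qquad w_2=0^{3K}\gamma(\alpha)^M0^{3K},\qquad w_3=0^{3K}b^M0^{3K}.$$

Since $|b|\ge\lambda$, we have
$$|w_1|\le|w_2|\le4KM|\alpha|\le M|b|/8,\qquad 6K\le|b|/4. \tag{3}$$
Therefore $S\le2M|b|\le66KM|\alpha||\beta|\le\Lambda^{cD}$. This gives the time bound, as well as
$$K_0\le K,\qquad S^{1-1/D}\le M/8. \tag{4}$$

*Suppose that the list system is solvable.* Let $g$ be as in Proposition 2. Call a window *special* if it has full contexts and spells an assigned codeword. Give every other window the successor $0$.

In $w_1$ and $w_2$, the inserted codewords are separated by at least $2K$ zeros. A subword of length $d$ with nonzero ends must therefore be one of the inserted codewords. So each block $\gamma(x)$ has exactly one special position. It produces $0^{K+k}z_x0^{K+l}$, where $z_x$ is the successor of the window spelling $\hat x$.

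For $x\in X$, the word $\sigma_\lambda(g(x))$ has length at least $\lambda$, and begins and ends with at least $2K$ zeros. We can thus choose a nonempty $z_x$ so that $\gamma(x)$ produces $\sigma_\lambda(g(x))$. Then $w_2$ derives $w_3$. Also, $w_2$ begins and ends with $4K$ zeros, so we can choose a nonempty $z_\diamond$ with $0^{3K+k}z_\diamond0^{3K+l}=w_2$. Then $w_1$ derives $w_2$.

The nonzero letters of $w_3$ are 1s at distance at least $\lambda>d$ from each other. Hence $w_3$ has no special window, and all later words are $0^{|w_3|}$.

*Conversely, suppose that the instance is not negative.* By (4), some $(K,K)$-system $G$ has error at most $M/8$.

Every block $\gamma(x)$ has at least $K$ zeros on each side. It therefore produces a word $h(x)$ that depends only on $x$. Positions outside the blocks see only zeros. Let $o$ be the successor of the full all-zero window. Let $P$ and $Q$ be the words produced by the first and last $K$ positions, which are the same for $w_1$ and $w_2$. With $v=h(\alpha)$,
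$$G(w_1)=P\,o^K\,h(\diamond)\,o^K\,Q,\qquad G(w_2)=P\,o^{2K}\,v^M\,o^{2K}\,Q .$$

By (3), the part of $G(w_2)$ outside $v^M$ has length at most
$$2|G(w_1)|\le2\big(|w_2|+M/8\big)\le M|b|/4+M/4 .$$
The lengths of $G(w_2)$ and $w_3$ differ by at most $M/8$. Consequently
$$\tfrac34M|b|-\tfrac38M\ \le\ M|v|\ \le\ M|b|+\tfrac14|b|+\tfrac18M,$$
which gives
$$|b|/2<|v|<2|b|. \tag{5}$$

The word $v^M$ contains $\lfloor M/4\rfloor>M/8$ disjoint copies of $v^4$. One edit destroys at most one of them, so $v^4$ is a subword of $w_3$. Remove $3K$ letters from each end of this subword. The remainder lies inside $b^M$ and has periods $|v|$ and $|b|$. By (3) and (5), its length is at least $4|v|-|b|/4>|v|+|b|$.

By the theorem of Fine and Wilf, it has period $\gcd(|v|,|b|)$. It contains a conjugate of the primitive word $b$, so this greatest common divisor is $|b|$. Now (5) forces $|v|=|b|$. Any subword of the remainder of that length is conjugate to both $v$ and $b$. By Proposition 2, the list system is solvable. □

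Combining the reductions gives the main lower bound.

**Proposition 4.** *Assume SH. Fix a dense family of triples, an integer $D_0\ge1$, a rational $0\le\theta<1$, and $0<\xi<1-\theta$. No deterministic algorithm solves the gap inference problem on this family, with $D=D_0\lceil R^\theta\rceil$, in time*
$$2^{R^{O(1)}}\cdot S^{O(R^{1-\theta-\xi})}.$$

*Proof.* Suppose that such an algorithm exists, with first factor at most $2^{R^a}$ for an integer $a\ge2$. Consider a 3-CNF formula with $N$ clauses, where $N$ is large. Choose a triple in the family with $R=\Theta(N^{1/(2a)})$, and put $t=\lfloor R/28\rfloor$.

Proposition 1 gives a list system with $4(s+2J+2)=4(5t+2)\le R$. Proposition 3 turns it into an instance of the gap problem. Both $\log S$ and the logarithm of the construction time are
$$O\big(R^\theta(N/R+R\log R)\big).$$
The logarithm of the total time needed to decide the formula is therefore
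$$R^a+O\big(N/R^\xi+R^2\big)=O\big(N^{1/2}+N^{1-\xi/(2a)}\big).$$
This contradicts SH. □

Taking $\theta=0$, $D_0=1$, and $\kappa=0.99$ allows contexts of length $S^{0.99}$. Taking $\theta=0$ and $D_0=100$ allows $S^{0.99}$ errors.

The letter-counting method of [2] assumes at least $r+1$ words. Having that many words does not improve the worst case.

**Corollary 1.** *Assume SH, and fix $0<\xi<1$ and a dense family. The existence of a compatible $(k,l)$-system cannot be decided deterministically on this family in time $2^{R^{O(1)}}S^{O(R^{1-\xi})}$. This holds for sequences of three words, and also for sequences of at least $r+1$ words. It holds whether or not the system is required to be propagating.*

*Proof.* For three words, use Proposition 4 with $D=1$. For longer sequences, append $4R$ copies of $0^{|w_3|}$ to the instances in its proof. By Proposition 3, positive instances remain compatible with a propagating system. Negative instances remain incompatible with every $(k,l)$-system. The total length grows by a factor of at most $4R+1$, which does not affect the estimate. □

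Three words cannot be reduced to two when erasing is allowed and $k+l>0$. One end of $w_1$ then has a unique window, which can produce $w_2$ while all other positions are erased.

Proposition 3 also has consequences that do not depend on SH.

**Corollary 2.** *Consider the gap inference problem with $D=1$ on any dense family.*

1. *It is NP-hard, and W[1]-hard with parameter $R$.*
2. *If it can be solved in time $f(R)S^{o(R)}$, then list recovery can be solved in time $f'(t)p^{o(t)}$ for some function $f'$. Here list recovery asks, given a generator matrix of a linear code of length $t$ over a prime field $\mathbb F_p$ and sets $F_1,\dots,F_t\subseteq\mathbb F_p$, whether the code meets $F_1\times\dots\times F_t$.*

*Proof.* For item 1, take a simple graph on $\{1,\dots,\nu\}$ and an integer $2\le t\le\nu$. Use the constraints $y_i\in\{1,\dots,\nu\}$ for $i\le t$, and
$$y_i+\nu y_j\in\{u+\nu v\mid u\text{ is adjacent to }v\}\qquad(i<j).$$
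They are solvable exactly when the graph has a $t$-clique. Proposition 3 applies with $R=O(t^2)$ and $B=\nu^2+\nu$, and runs in polynomial time.

For item 2, we may assume that the code has dimension $1\le s\le t$. Use $s$ unknowns with lists $\{1,\dots,p\}$. Each coordinate of the code is a linear form, whose coefficients we represent in $\{1,\dots,p\}$. Give the $j$th such form the list of all $z\in\{1,\dots,tp^2\}$ with $z\bmod p\in F_j$. Proposition 3 applies with $R=\Theta(t)$ and $S=(tp)^{O(1)}$. □

For error-free context-free rewriting, hardness of the kind in item 1 is already known [3,7]. What is added here is the gap, and the case of a fixed alphabet. In particular, take $m=2$ and $l=0$. The constructed instances have $S\ge R$, and hence $k\le\log_2S$. It is thus NP-hard to distinguish binary sequences generated with logarithmic one-sided context from those that need context greater than $S^\kappa$. The restriction $\kappa<1$ is necessary: with context $S$, the first position sees the whole word, so every sequence of distinct nonempty words is compatible with some system.

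## 4 Speedup Using Approximate Successors

This section shows that the dependence on the error in Proposition 4 is nearly optimal. The idea is that a frequent window leaves many copies of its successor in the data, while the successor of a rare window need only be located roughly. In either case, a small sample of subwords contains an adequate approximation.

Let $\mathrm{opt}$ be the least error of a $(k,l)$-system on $\varrho$. Erasing every letter shows that $\mathrm{opt}\le S$.

**Proposition 5.** *Given $\varrho$, $k$, $l$, and a rational $0<\varepsilon\le1$, a $(k,l)$-system with error at most $2\,\mathrm{opt}+\varepsilon S$ can be found deterministically in time $(9r/\varepsilon)^{4r}S^{O(1)}$.*

*Proof.* Errors are integers, so we may assume $\varepsilon\ge1/(2S)$. Put $\tau=\lceil4r/\varepsilon\rceil$ and $W=w_2\cdots w_n$. For a window $e$ with $n_e\ge1$ occurrences in $w_1,\dots,w_{n-1}$, put $g_e=S/(\tau n_e)$.

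An interval $[a,b)$ of $W$, with positions counted from zero, is *admissible* for $e$ if $g_e\le b-a\le4\tau g_e$. Its *cell* is $(\lfloor a/g_e\rfloor,\lfloor b/g_e\rfloor)$. The first coordinate has at most $\tau n_e$ values, and the second exceeds it by a number between $1$ and $4\tau$. Admissible intervals in the same cell spell words at edit distance less than $2g_e$.

Choose one admissible interval from each cell that has one. List the corresponding subwords, keeping repetitions, in an array $U_e$ indexed from zero. Then $|U_e|\le\min(4\tau^2n_e,S^2)$. Algorithm 1 samples from these arrays.

**Algorithm 1** Finds a $(k,l)$-system with error at most $2\,\mathrm{opt}+\varepsilon S$.

```
Input: ϱ, k, l, ε
Output: successors for the windows of w_1, ..., w_{n-1}
 1: compute τ and the arrays U_e
 2: L ← 8τ^4;  p ← a prime between S^2 + L and 2(S^2 + L)
 3: for each (u, v) in {0, ..., p-1}^2 do
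 4:     for each window e do
 5:         C_e ← {empty word}
 6:         if U_e is nonempty then
 7:             add U_e[((u + iv) mod p) mod |U_e|] to C_e for 0 ≤ i < L
 8:         end if
 9:     end for
10:     compute the error of every choice of one successor from each C_e
11: end for
12: return a choice of least error
```

Windows that do not occur receive identity productions. Since $p=S^{O(1)}$ and $\tau\le5r/\varepsilon$, the time is $(L+1)^rS^{O(1)}\le(9r/\varepsilon)^{4r}S^{O(1)}$.

To bound the error, fix an optimal system with successors $x_e$. Optimal alignments cut each $w_{i+1}$ into consecutive, possibly empty, *pieces*, one for each position of $w_i$. The distances between the pieces and the corresponding successors sum to $\mathrm{opt}$. Let $\mu_e$ be the average distance from $x_e$ to its $n_e$ pieces. Then $\sum_en_e\mu_e=\mathrm{opt}$, and $\mu_e\le S/n_e=\tau g_e$.

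Call a word *good* for $e$ if its distance from $x_e$ is at most $\mu_e+4g_e$. Replacing every $x_e$ by a good word gives error at most
$$\mathrm{opt}+\sum_en_e(\mu_e+4g_e)=2\,\mathrm{opt}+4rS/\tau\le2\,\mathrm{opt}+\varepsilon S .$$
It remains to show that, for some $(u,v)$, every $C_e$ contains a good word.

Call a piece of $e$ *near* if its distance from $x_e$ is at most $\mu_e+2g_e$. By Markov's inequality, the fraction of near pieces is at least
$$\frac{2g_e}{\mu_e+2g_e}\ge\frac2{\tau+2}\ge\frac1\tau .$$
The pieces of $e$ have average length at most $\tau g_e$, so $|x_e|\le\tau g_e+\mu_e\le2\tau g_e$. Hence a near piece has length at most $3\tau g_e+2g_e\le4\tau g_e$.

If some near piece is shorter than $g_e$, then the empty word is good, and it belongs to $C_e$. Otherwise, all near pieces are admissible. They are disjoint and have length at least $g_e$, so they lie in distinct cells. The word chosen from each of these cells is good. Thus at least a fraction $1/(4\tau^3)$ of the entries of $U_e$ are good.

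In this second case, choose $(u,v)$ uniformly at random. The $L$ values $(u+iv)\bmod p$ are uniform and pairwise independent. Since $p\ge|U_e|$, each sample hits any given entry with probability at least $1/(2|U_e|)$. It is therefore good with probability at least $1/(8\tau^3)$. By Chebyshev's inequality, the probability that no sample is good is at most $8\tau^3/L=1/\tau$. There are $r<\tau$ windows, so some $(u,v)$ succeeds for all of them. □

**Corollary 3.** *If $\varrho$ is compatible with a $(k,l)$-system and $D\ge1$ is an integer, then a $(k,l)$-system with error at most $S^{1-1/D}$ can be found in time*
$$2^{O(R\log R)}\cdot S^{16R/D+O(1)}.$$
*The gap inference problem can be solved within the same time.*

*Proof.* Apply Proposition 5 with $\varepsilon=1/\lceil S^{1/D}\rceil$, and use $r\le4R$. For the gap problem, answer "positive" exactly when the returned system has error at most $\varepsilon S$. □

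For $D=D_0\lceil R^\theta\rceil$, the exponent of $S$ is $O(R^{1-\theta})$. By Proposition 4, under SH no smaller power of $R$ suffices, even with a leading factor $2^{R^{O(1)}}$.

## 5 Conclusions and Future Directions

Under SH, the doubly exponential dependence on the context size in [2] is necessary. The exponent $m^{k+l+1}$ cannot be replaced by $m^{(1-\xi)(k+l+1)}$ for any constant $\xi>0$. Observing $r+1$ words, allowing contexts of length $S^{0.99}$, or allowing $S^{0.99}$ errors does not change this. Allowing a constant fraction of errors does: the degree of the polynomial then no longer depends on the alphabet or the context.

The bounds leave room for smaller savings. We have not excluded an exponent such as $R/\log R$ under SH, and Corollary 2 shows only that an exponent $o(R)$ would carry over to list recovery of arbitrary linear codes over prime fields. Does the converse hold, so that the two problems have exponents of the same order? Also, can the factor $2$ in Proposition 5 be lowered while keeping a running time of the form $f(r,\varepsilon)S^{O(1)}$?

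## References

1. P. Prusinkiewicz, A. Lindenmayer, The Algorithmic Beauty of Plants, Springer, 1990.
2. I. McQuillan, J. Bernard, P. Prusinkiewicz, Algorithms for inferring context-sensitive L-systems, in: Unconventional Computation and Natural Computation, Springer, 2018, pp. 117–130.
3. C. Duffy, S. Hillis, U. Khan, I. McQuillan, S. L. Shan, Inductive inference of Lindenmayer systems: algorithms and computational complexity, Natural Computing 24 (2025) 591–601.
4. A. Lotfi, I. McQuillan, S. Rayan, A characteristic-graph reduction for deterministic L-system inference with classical and quantum-heuristic solvers, Research in the Mathematical Sciences 13 (2026), article 87.
5. A. Ehrenfeucht, G. Rozenberg, Finding a homomorphism between two words is NP-complete, Information Processing Letters 9 (1979) 86–88.
6. D. Angluin, Finding patterns common to a set of strings, Journal of Computer and System Sciences 21 (1980) 46–62.
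7. H. Fernau, M. L. Schmid, Y. Villanger, On the parameterised complexity of string morphism problems, in: FSTTCS 2013, LIPIcs 24, pp. 55–66.
8. P. Gawrychowski, F. Manea, S. Siemer, Matching patterns with variables under edit distance, arXiv:2207.07477, 2022.
9. D. Marx, Can you beat treewidth?, Theory of Computing 6 (2010) 85–112.
10. A $2^{o(n)}$ time algorithm for 3-SAT, manuscript, October 2026, github.com/anthropics/formal-math/blob/main/eth/paper.pdf.
11. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch, ETH is dead, long live SH, arXiv:2611.02650, 2026.
12. L. J. Stockmeyer, A. R. Meyer, Word problems requiring exponential time, in: STOC 1973, pp. 1–9.
13. M. Li, B. Ma, L. Wang, Finding similar regions in many sequences, Journal of Computer and System Sciences 65 (2002) 73–96.
14. B. Chor, O. Goldreich, On the power of two-point based sampling, Journal of Complexity 5 (1989) 96–106.
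15. N. J. Fine, H. S. Wilf, Uniqueness theorems for periodic functions, Proceedings of the American Mathematical Society 16 (1965) 109–114.
16. R. G. Downey, M. R. Fellows, Parameterized Complexity, Springer, 1999.
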